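# Counting Path Assignations: Global Identifiability and the Number of Indistinguishable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear dynamical networks of known topology with partial excitation, partial measurement and some known transfer functions. We work at one frequency, with generic complex values on all edges. For networks with as many unknown edges as input-output pairs, Legat and Hendrickx introduced assignations of the unknown edges constrained by vertex-disjoint paths. They proved that the existence of an assignation is necessary for decoupled identifiability, a weak form of identifiability, and that its uniqueness is sufficient.

We replace their theorem by a counting theorem, valid for any topology and any number of unknown edges. In a locally identifiable network, a refined count of assignations bounds the number of networks that produce the same data. In any network, a unique assignation implies *global* identifiability, which answers a question they left open. The necessary condition also becomes strictly stronger. A second count, by Young tableaux, is exact on a class of highly connected networks. Finally, a six-node example shows that their assignation cannot always be chosen bijective.

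## I. INTRODUCTION

This paper asks how many dynamical networks with a given topology can share the same input-output behavior, and how that number can be bounded from the graph. The $n$ node signals $w$, the excitations $r$ and the measurements $y$ obey

$$w(t)=G(q)w(t)+Br(t),\qquad y(t)=Cw(t). \tag{1}$$

The matrices $B$ and $C$ select a set $\mathcal B$ of $n_B$ excited nodes and a set $\mathcal C$ of $n_C$ measured nodes. The entry $G_{ij}$ may be nonzero only if the graph has an edge $j\to i$. The edge set $E$ splits into known edges $E^0$ and $N\ge1$ unknown edges $E^\Delta$, and accordingly $G=G^0+G^\Delta$. The task is to recover $G^\Delta$ from $G^0$ and $C(I-G)^{-1}B$.

When every node is excited, or every node is measured, generic identifiability is characterized by rank conditions and by vertex-disjoint paths [2], [3]. Outside these two cases there are results for trees and cycles [4], general necessary conditions [5], sufficient conditions for acyclic networks [6], and conditions for a single module [7].

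For arbitrary topologies, Legat and Hendrickx characterized *local* identifiability by a rank condition [8]. In [1] they introduced the still weaker *decoupled* identifiability. Their main theorem assumes $N=n_Bn_C$. It says that a certain assignation of the unknown edges must exist for decoupled identifiability, and that uniqueness of this assignation suffices. They asked whether the sufficient condition extends to local or global identifiability. They also suggested that the assignation might be chosen bijective.

Their later work [9] characterizes the identifiability of separable networks, again for $N=n_Bn_C$, by signed counts of path collections. For other topologies this yields a necessary condition. The approach is developed further in the thesis [10], and Gröbner-basis tests are given in [11]. Recently, Hansson [12] found two networks in which generic data have exactly two solutions. Local identifiability therefore does not imply global identifiability, and one is led to ask how many solutions a given graph allows.

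Let $d$ be the generic number of solutions. We prove the following.

1. For any topology and any $N$, a generically locally identifiable network has at least $d$ assignations, in a sense more restrictive than that of [1]. If an assignation is unique, then $d=1$, with no prior assumption of local identifiability (Theorem 4.1). This strengthens both halves of the main theorem of [1].
2. In a generically locally identifiable network, $d$ is also bounded by a number of Young tableaux subject to path conditions (Theorem 4.2). This count is exact when $N=n_Bn_C$ and the network is *saturated*, a strong connectivity condition. On that class it gives necessary and sufficient conditions for both local and global identifiability (Theorem 4.3).
3. The bijective version of the theorem of [1] is false. Its necessity part becomes true if half of the connectivity requirement is dropped (Section V).

We do not obtain a condition that is both necessary and sufficient for every topology.

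**Assumptions.** As in [1], [8], [9], we use no noise information and work at a single frequency. Thus $G$ ranges over
$$\Omega=\{G\in\mathbb C^E:\det(I-G)\ne0\}.$$
"Almost all" and "generic" mean outside a proper algebraic subset. The known entries are generic too, as they are in the path conditions of [1]. All proofs are in the Appendix.

## II. NOTIONS OF IDENTIFIABILITY

Write $T(G)=(I-G)^{-1}$ and $F(G)=CT(G)B$. The networks that cannot be distinguished from $G$ form the set
$$\mathcal S(G)=\{\tilde G\in\Omega:\ \tilde G^0=G^0,\ F(\tilde G)=F(G)\}.$$

**Definition 1.** The *ambiguity* $d$ is the least element of $\{1,2,\dots,\infty\}$ such that $|\mathcal S(G)|\le d$ for almost all $G$. The network is *generically globally identifiable* if $d=1$. It is *generically locally identifiable* if almost every $G$ is an isolated point of $\mathcal S(G)$.

An edge $\alpha$ goes from its *tail* $\alpha^-$ to its *head* $\alpha^+$. Let $u_x(G)$ be row $x$ of $T(G)B$, and let $v_y(G)$ be column $y$ of $CT(G)$. On matrices $\Delta$ supported on $E^\Delta$, define the linear map

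$$\hat K(G,G')[\Delta]=CT(G)\,\Delta\,T(G')B=\sum_{\alpha\in E^\Delta}\Delta_\alpha\,v_{\alpha^+}(G)\,u_{\alpha^-}(G'). \tag{2}$$

Then $K(G)=\hat K(G,G)$ is the derivative of $F$ with respect to the unknown entries.

**Proposition 2.1** ([8], [1]). The network is generically locally identifiable if and only if $K(G)$ is injective for some $G$, equivalently for almost all $G$.

**Definition 2** ([1]). The network is *generically decoupled-identifiable* if $\hat K(G,G')$ is injective for almost all pairs $(G,G')$ with the same known entries.

In [9] the known entries of $G$ and $G'$ may differ. Our results hold under either convention. Generically, global identifiability implies local identifiability, which implies decoupled identifiability [1].

The *reversed network* is obtained by reversing all edges and exchanging $\mathcal B$ with $\mathcal C$ (cf. [6]). This transposes $F$ and (2), so it preserves $d$ and all three notions. Every result below may therefore also be applied to the reversed network.

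## III. FROM DECOUPLING TO COUNTING

In [1], the second argument of $\hat K$ is a relaxation that simplifies the analysis. It also carries global information. If $G$ and $G'$ have the same known entries, the resolvent identity gives

$$F(G)-F(G')=\hat K(G,G')[G-G']. \tag{3}$$

So $\hat K$ loses rank at every pair of distinct solutions, while in a locally identifiable network it generically has full rank on the diagonal. This leads to our main tool.

**Lemma 3.1.** Let $f_1,g_1,\dots,f_r,g_r$ be rational functions without poles on a nonempty Zariski-open set $\Omega_0\subseteq\Omega$, and let
$$M(G,G')=\sum_{k=1}^r f_k(G)\,g_k(G').$$
Suppose that

(a) $M(G,G')=0$ whenever $G,G'\in\Omega_0$ and $\hat K(G,G')$ is not injective;

(b) $M(G,G)$ is not identically zero.

Then $d\le r$.

The proof evaluates $M$ at all pairs of solutions and obtains a diagonal matrix. This device is familiar from the linear algebra method in combinatorics [13] and from the theory of Bezoutians [14]. We apply it to minors of $\hat K$, whose terms can be counted on the graph.

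## IV. PATH-BASED CONDITIONS

Paths of length zero are allowed. Vertex-disjoint paths share no node, endpoints included.

**Lemma 4.1** ([15], [3]). The generic rank of the submatrix $T_{\mathcal I,\mathcal J}$ is the maximum number of vertex-disjoint paths from $\mathcal J$ to $\mathcal I$.

A node set $\mathcal X$ is *linked to* $\mathcal Y$ if there are $|\mathcal X|$ vertex-disjoint paths from $\mathcal X$ to $\mathcal Y$. It is *linked from* $\mathcal Y$ if there are $|\mathcal X|$ such paths from $\mathcal Y$ to $\mathcal X$. A set of edges is linked to $\mathcal Y$ if its heads are distinct and form a set linked to $\mathcal Y$. It is linked from $\mathcal Y$ if its tails are distinct and form a set linked from $\mathcal Y$.

In these terms, [1, Thm. 4.1] takes $N=n_Bn_C$ and concerns the maps $(\sigma_B,\sigma_C):E^\Delta\to\mathcal B\times\mathcal C$ such that:

- **(B1)** for every $\alpha$, there is a path from $\sigma_B(\alpha)$ to $\alpha^-$;
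- **(B2)** every set $\sigma_B^{-1}(b)$ has $n_C$ edges and is linked to $\mathcal C$;
- **(C1)** for every $\alpha$, there is a path from $\alpha^+$ to $\sigma_C(\alpha)$;
- **(C2)** every set $\sigma_C^{-1}(c)$ has $n_B$ edges and is linked from $\mathcal B$.

It states that generic decoupled identifiability requires at least one such map, and holds if there is exactly one.

### A. Counting assignations

We allow any set of nodes that can be driven independently to play the role of the excitations.

**Definition 3.** A *base* is a set $\mathcal Z$ of $n_B$ nodes linked from $\mathcal B$. An edge $\alpha$ is *attached* to $z\in\mathcal Z$ if $(\mathcal Z\setminus\{z\})\cup\{\alpha^-\}$ is a base. A *frame* is a base $\mathcal Z$ together with sets $\mathcal C_z\subseteq\mathcal C$, $z\in\mathcal Z$, whose sizes sum to $N$.

**Definition 4.** An assignation $\sigma:E^\Delta\to\mathcal Z$ is *admissible* for a frame if

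(a) every unknown edge $\alpha$ is attached to $\sigma(\alpha)$;

(b) every set $\sigma^{-1}(z)$ has $|\mathcal C_z|$ edges and is linked to $\mathcal C_z$.

An edge whose tail lies in $\mathcal Z$ is attached only to that tail. The set $\mathcal B$ is always a base. For this base, $\alpha$ is attached to $b$ exactly when some path from $b$ to $\alpha^-$ *meets no other excited node*, which is more restrictive than (B1). If $N=n_Bn_C$, each base has just one frame, with $\mathcal C_z=\mathcal C$ for all $z$.

Here is our main result.

**Theorem 4.1.** Consider a network with any topology and any number of unknown edges.

(i) If it is generically decoupled-identifiable, then *every* base has a frame with at least one admissible assignation.

(ii) If it is generically locally identifiable, then *every* base has a frame with at least $d$ admissible assignations.

(iii) If *some* frame has exactly one admissible assignation, then the network is generically globally identifiable.

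The first corollary answers the question of [1] for each of the sufficient conditions in that paper.

**Corollary 4.1.** Let $N=n_Bn_C$. If the network is generically locally identifiable, at least $d^2$ maps satisfy (B1), (B2), (C1) and (C2). Without assuming local identifiability, each of the following implies generic global identifiability:

- exactly one map satisfies all four conditions;
- exactly one $\sigma_B$ satisfies (B1) and (B2), or exactly one $\sigma_C$ satisfies (C1) and (C2);
- exactly one bijection $E^\Delta\to\mathcal B\times\mathcal C$ satisfies (B1) and (C1).

The second corollary shows that (i) and (iii) coincide on a class containing all fully excited networks. For those networks it recovers the criterion of [3].

**Corollary 4.2.** Suppose that the set of nodes with an outgoing unknown edge is linked from $\mathcal B$. Then generic global, local and decoupled identifiability are equivalent. They hold if and only if, for every node, the unknown edges leaving it are linked to $\mathcal C$.

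**Example 4.1.** Hansson's first network [12] has excited nodes $b_1,b_2,b_3$ and measured nodes $c_1,c_2,c_3$. Its nine edges, all unknown, are $b_j\to c_i$ for $i\ne j$ and $c_i\to b_i$.

Take the base $\mathcal B$. Each $b_j$ receives its two outgoing edges and must receive one return edge. The return edge $c_i\to b_i$ is attached to $b_j$ exactly when $j\ne i$. In that case the three heads are linked to $\mathcal C$, using $b_i\to c_j$. The admissible assignations are thus the two derangements of $\{1,2,3\}$. Hansson's calculation gives $d=2$, so the bound in (ii) is attained.

### B. Counting tableaux

In a dense graph many assignations are redundant, because their contributions to a minor of $\hat K$ are linearly dependent. A second count keeps only ordered ones.

Number the nodes in any order, and let $\mu_y$ be the number of unknown edges with head $y$. A *shape* is an integer sequence $\lambda$ with $n_C\ge\lambda_1\ge\dots\ge\lambda_{n_B}\ge0$ and sum $N$.

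**Definition 5.** A *linked tableau* of shape $\lambda$ is a left-justified array of nodes with row lengths $\lambda_1,\dots,\lambda_{n_B}$ such that

(a) each node $y$ occurs $\mu_y$ times;

(b) entries increase strictly along rows and weakly down columns;

(c) every row is linked to $\mathcal C$.

Let $s_\lambda$ be the number of these arrays. If $N=n_Bn_C$, the only shape is the rectangle, and we write $s$.

**Theorem 4.2.** If the network is generically locally identifiable, there is a shape $\lambda$ such that $d\le s_\lambda$ for every numbering of the nodes.

Expansions indexed by tableaux were given by Brown [16] for square determinants of the same form as $\det\hat K$. To find $\lambda$ when $N<n_Bn_C$, we use the standard argument of bipartite algebraic shifting (see [17]).

The bound is exact when the known edges connect the network well enough. Let $\mathcal X$ and $\mathcal Y$ be the sets of tails and heads of the unknown edges.

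**Definition 6.** The network is *saturated* if

(a) the unknown edges have distinct tails, and $\mathcal B,\mathcal C,\mathcal X,\mathcal Y$ are pairwise disjoint;

(b) for each $o\in\mathcal X\cup\mathcal C$, there are paths of known edges to $o$, one from each node of $\mathcal Y\cup\mathcal B$, any two of which share only $o$.

**Theorem 4.3.** A saturated network with $N=n_Bn_C$ is generically locally identifiable if and only if $s\ge1$. In that case $|\mathcal S(G)|=s$ for almost all $G$. In particular, it is generically globally identifiable if and only if $s=1$.

Saturated networks exist for every choice of the $\mu_y$: join each node of $\mathcal Y\cup\mathcal B$ to each node of $\mathcal X\cup\mathcal C$ by a known edge. Taking all heads distinct gives the worst case.

**Corollary 4.3.** The largest ambiguity of a generically locally identifiable network with $n_B$ excitations and $n_C$ measurements, known edges being allowed, is
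$$\frac{(n_Bn_C)!}{\prod_{i=1}^{n_B}\prod_{j=1}^{n_C}(i+j-1)}.$$

This number is the degree of a Grassmannian. It also counts the complex solutions of the critical pole placement problem by static output feedback [18].

## V. DISCUSSION

**Both halves of the theorem of [1] are strictly improved.** Theorem 4.1(i), applied with the base $\mathcal B$ and again to the reversed network, gives the necessary condition of [1]. Other bases give more.

**Example 5.1.** Take six nodes $b_1,b_2,x,y,c_1,c_2$, with $\mathcal B=\{b_1,b_2\}$, $\mathcal C=\{c_1,c_2\}$ and known edges
$$b_1\to x,\quad b_2\to x,\quad y\to c_1,\quad y\to c_2.$$
Let the unknown edges be $x\to c_1$, $x\to c_2$, $b_1\to y$ and $b_2\to y$. Assigning them in this order to $(b_1,c_1)$, $(b_2,c_2)$, $(b_1,c_2)$, $(b_2,c_1)$ satisfies all four conditions of [1], and is even bijective.

Now use the base $\{x,b_1\}$. The two edges leaving $x$ must be assigned to $x$. The other two must then be assigned to $b_1$, but they have the same head. No assignation is admissible, so the network is not generically decoupled-identifiable.

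As for sufficiency, suppose the map of [1] is unique. Then [1, Thm. 4.1] and part (i) show that $\mathcal B$ has exactly one admissible assignation, so the hypothesis of (iii) holds. The converse fails. Take four layers $\mathcal B,\mathcal X,\mathcal Y,\mathcal C$ of two nodes each, with all edges from each layer to the next, and let only the edges from $\mathcal X$ to $\mathcal Y$ be unknown. There are sixteen maps in the sense of [1], whereas the base $\mathcal X$ has one admissible assignation.

**Bijective assignations.** It is suggested in [1, Sec. V] that the map $(\sigma_B,\sigma_C)$ could be required to be a bijection. This is not possible in general.

**Example 5.2.** Keep the nodes and known edges of Example 5.1, and take the unknown edges
$$\alpha_1:x\to c_1,\quad \alpha_2:x\to y,\quad \alpha_3:b_1\to y,\quad \alpha_4:b_2\to c_2.$$
Condition (B1) forces $\sigma_B(\alpha_3)=b_1$ and $\sigma_B(\alpha_4)=b_2$. Since $\alpha_2$ and $\alpha_3$ share their head, (B2) forces $\sigma_B(\alpha_2)=b_2$, and then $\sigma_B(\alpha_1)=b_1$. This assignation is admissible for $\mathcal B$, so the network is generically globally identifiable.

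Likewise, (C1) forces $\sigma_C(\alpha_1)=c_1$ and $\sigma_C(\alpha_4)=c_2$. Since $\alpha_1$ and $\alpha_2$ share their tail, (C2) forces $\sigma_C(\alpha_2)=c_2$. Both $\alpha_2$ and $\alpha_4$ are therefore sent to $(b_2,c_2)$.

Dropping either one of the two connectivity conditions repairs the statement.

**Proposition 5.1.** If $N=n_Bn_C$ and the network is generically decoupled-identifiable, then some bijection $E^\Delta\to\mathcal B\times\mathcal C$ satisfies (B1), (B2) and (C2), and some bijection satisfies (B2), (C1) and (C2).

**Checking the conditions.** Fix a frame. The sets of edges attached to $z$ and linked to $\mathcal C_z$ are the independent sets of a matroid of rank at most $|\mathcal C_z|$, and independence is tested by a maximum flow. The admissible assignations are the partitions of $E^\Delta$ into one independent set for each $z$.

The matroid partition algorithm [19, Ch. 42] finds such a partition $\sigma$ if one exists. A further $N$ runs, each forbidding one pair $(\alpha,\sigma(\alpha))$, decide whether it is unique. So existence and uniqueness are decidable in polynomial time for a given frame. We do not know how to search all frames efficiently.

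**Limits.** The bounds need not be attained. For instance, a locally identifiable separable network has $d=1$ however many assignations it has [9]. Our upper bounds remain valid if the candidates are required to be real or to have a small spectral radius. Theorem 4.3 and the attainment in Corollary 4.3 count all complex solutions.

## VI. CONCLUSION

The existence and uniqueness conditions of [1] are the first two cases of a counting statement: in a generically locally identifiable network, path assignations are at least as numerous as the networks consistent with generic data. A unique assignation certifies generic global identifiability on any topology. For saturated networks with $N=n_Bn_C$, the count of linked tableaux decides both local and global identifiability.

It remains open to choose the best frame efficiently, and to describe all networks for which one of the two bounds is attained.

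## APPENDIX

### A. Proofs of Section III

**Proof of Lemma 3.1.** By (b), the set $\Omega_1=\{G\in\Omega_0:M(G,G)\ne0\}$ is nonempty and Zariski-open. We first show that $\mathcal S(G)\subseteq\Omega_1$ for almost all $G$.

Let $\Phi(G)=(G^0,F(G))$, so that $\mathcal S(G)=\Phi^{-1}(\Phi(G))$. By (a), $K(G)$ is injective on $\Omega_1$, and hence so is the differential of $\Phi$. The Zariski closure of $\Phi(\Omega)$ therefore has dimension $|E|$. The set $W=\Omega\setminus\Omega_1$ has smaller dimension, and so does the closure of $\Phi(W)$. Thus some polynomial $p$ vanishes on $\Phi(W)$ but not on all of $\Phi(\Omega)$. Almost every $G$ satisfies $p(\Phi(G))\ne0$, and then $\mathcal S(G)$ does not meet $W$.

Fix such a $G$, and let $G_1,\dots,G_t$ be distinct elements of $\mathcal S(G)$. For $i\ne j$, identity (3) shows that $G_i-G_j$ is a nonzero element of the kernel of $\hat K(G_i,G_j)$. So $M(G_i,G_j)=0$ by (a). Also $M(G_i,G_i)\ne0$, because $G_i\in\Omega_1$.

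The matrix $[M(G_i,G_j)]$ therefore has rank $t$. It is the product of the $t\times r$ matrix $[f_k(G_i)]$ and the $r\times t$ matrix $[g_k(G_j)]$. Hence $t\le r$. ∎

### B. Proofs of Section IV

**Proof of Theorem 4.1.** Fix a base $\mathcal Z$, and let $U(G')$ be the square matrix with rows $u_z(G')$, $z\in\mathcal Z$. By Lemma 4.1 it is invertible on a nonempty Zariski-open set $\Omega_0$. Put
$$\theta_{\alpha z}(G')=\big(u_{\alpha^-}(G')\,U(G')^{-1}\big)_z.$$
By Cramer's rule, $\theta_{\alpha z}\det U$ is the determinant of $U$ with row $z$ replaced by $u_{\alpha^-}$. By Lemma 4.1, $\theta_{\alpha z}\not\equiv0$ if and only if $\alpha$ is attached to $z$.

For $G'\in\Omega_0$, the map
$$L(G,G'):\Delta\mapsto\hat K(G,G')[\Delta]\;U(G')^{-1}$$
has the same kernel as $\hat K(G,G')$. By (2), its matrix has the entry $T_{c,\alpha^+}(G)\,\theta_{\alpha z}(G')$ in row $(c,z)$ and column $\alpha$.

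Choosing $N$ rows of this matrix amounts to choosing a frame on $\mathcal Z$, the chosen rows being the pairs $(c,z)$ with $c\in\mathcal C_z$. Expand the resulting minor by Laplace's rule along the blocks of rows with a common $z$:

$$M(G,G')=\sum_\sigma\pm\underbrace{\prod_{z\in\mathcal Z}\det\big[T_{c,\alpha^+}(G)\big]_{c\in\mathcal C_z,\ \alpha\in\sigma^{-1}(z)}}_{f_\sigma(G)}\ \ \underbrace{\prod_{\alpha\in E^\Delta}\theta_{\alpha,\sigma(\alpha)}(G')}_{g_\sigma(G')}. \tag{4}$$

The sum runs over all $\sigma:E^\Delta\to\mathcal Z$ with $|\sigma^{-1}(z)|=|\mathcal C_z|$ for every $z$, and empty determinants equal 1.

We have $g_\sigma\not\equiv0$ exactly when Definition 4(a) holds. By Lemma 4.1, $f_\sigma\not\equiv0$ exactly when Definition 4(b) holds. So the nonzero terms of (4) are those of the admissible assignations. Being an $N\times N$ minor of $L$, the function $M$ satisfies hypothesis (a) of Lemma 3.1.

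(i) The pairs at which $\hat K$ is injective form a nonempty Zariski-open subset of $\Omega\times\Omega$, which must meet $\Omega_0\times\Omega_0$. Some minor (4) is therefore not identically zero, and it has a nonzero term.

(ii) By Proposition 2.1, $K(G)$ is injective for some $G\in\Omega_0$. Choose a frame with $M(G,G)\ne0$. Lemma 3.1 bounds $d$ by the number of nonzero terms of (4).

(iii) For the given frame, $M(G,G)=\pm f_\sigma(G)g_\sigma(G)$. This is a product of two nonzero rational functions, so it is not identically zero. Lemma 3.1 with $r=1$ gives $d=1$. ∎

**Proof of Corollary 4.1.** An assignation admissible for $\mathcal B$ satisfies (B1) and (B2). Theorem 4.1(ii) thus gives at least $d$ choices of $\sigma_B$. Applied to the reversed network, it gives at least $d$ choices of $\sigma_C$. The two choices are independent, which proves the first claim.

For the second claim, expand $\det\hat K$ as in (4), with $\mathcal Z=\mathcal B$ and with $T_{\alpha^-,b}(G')$ in place of $\theta_{\alpha b}(G')$. This is the expansion used in [1, Lemma 4.2]. Its nonzero terms correspond to the maps $\sigma_B$ satisfying (B1) and (B2). If there is exactly one, Lemma 3.1 applies with $r=1$, as in (iii).

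Reversal handles $\sigma_C$, and uniqueness of the pair $(\sigma_B,\sigma_C)$ implies uniqueness of $\sigma_B$. Finally, each term of the Leibniz expansion of $\det\hat K$ is a function of $G$ times a function of $G'$. Its nonzero terms correspond to the bijections satisfying (B1) and (C1), so the same argument applies. ∎

**Proof of Corollary 4.2.** By Lemma 4.1, the rows $u_x$ indexed by the tails are generically independent, and the rows of $T(G)B$ span $\mathbb C^{n_B}$. So the set of tails extends to a base $\mathcal Z$.

For this base, only the map $\alpha\mapsto\alpha^-$ satisfies Definition 4(a). It is admissible for some frame exactly when the unknown edges leaving each node $z$ are linked to $\mathcal C$: take for $\mathcal C_z$ the endpoints of the paths. Theorem 4.1(i) and (iii), with the implications recalled in Section II, complete the proof. ∎

**Proof of Theorem 4.2.**

*Step 1: choice of the shape.* Fix $G_*$ with $K(G_*)$ injective. Take generic column vectors $p_1,\dots,p_{n_B}\in\mathbb C^{n_B}$ and generic row vectors $q_1,\dots,q_{n_C}\in\mathbb C^{n_C}$. The linear forms
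$$\ell_{ij}(\Delta)=q_j\,K(G_*)[\Delta]\,p_i$$
span a space of dimension $N$. By genericity, the rank of a subfamily is unchanged when the indices $i$, or the indices $j$, are permuted.

Order the pairs $(i,j)$ lexicographically. Let $\Lambda$ be the set of pairs whose form is not in the span of the earlier forms, so that $|\Lambda|=N$.

Suppose $(i,j)\notin\Lambda$, $i'\ge i$ and $j'\ge j$. Exchange $i$ with $i'$ in the first index and $j$ with $j'$ in the second. This sends $(i,j)$ to $(i',j')$, and sends every pair preceding $(i,j)$ to a pair preceding $(i',j')$. Hence $(i',j')\notin\Lambda$. It follows that $\Lambda=\{(i,j):j\le\lambda_i\}$ for a shape $\lambda$.

*Step 2: expansion.* Let $M(G,G')$ be the determinant of the $N$ forms
$$\Delta\mapsto q_j\,\hat K(G,G')[\Delta]\,p_i,\qquad (i,j)\in\Lambda.$$
It satisfies hypothesis (a) of Lemma 3.1, and $M(G_*,G_*)\ne0$. For nodes $y_1,\dots,y_k$, define the bracket
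$$[y_1\cdots y_k]=\det\big[q_j\,v_{y_l}(G)\big]_{1\le j,l\le k}.$$
Laplace expansion along the blocks with a common $i$ writes $M$ as a linear combination of products of brackets, with coefficients depending only on $G'$. In each product the brackets have sizes $\lambda_1,\dots,\lambda_{n_B}$, and each node $y$ occurs $\mu_y$ times.

*Step 3: straightening.* The brackets are minors on the initial rows of a single matrix whose columns are indexed by the nodes. The straightening law [21, §8.1] states that, for any ordering of the columns, a product of such minors is a linear combination with constant coefficients of *standard* products. These have the same bracket sizes and the same multiset of column indices. A product is standard if its brackets, written as rows, satisfy Definition 5(b). (The tableaux of [21] are the transposes of ours.)

By Lemma 4.1, a bracket vanishes identically if its nodes are not linked to $\mathcal C$. So only the products indexed by linked tableaux remain, and $M$ is a sum of at most $s_\lambda$ terms $f(G)g(G')$. Lemma 3.1 gives $d\le s_\lambda$. ∎

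The next proof uses the following case of the Thom–Porteous formula [22, Thm. 14.4]. Let $\varphi$ be a morphism from a trivial bundle of rank $k+a$ to a bundle $\mathcal V$ of rank $k+b$, on a smooth projective variety of dimension $ab$. If the scheme $\{\operatorname{rank}\varphi\le k\}$ is finite, its length is the degree of
$$\det\big[c_{b+j-i}(\mathcal V)\big]_{1\le i,j\le a},$$
where $c_l$ denotes the $l$-th Chern class.

**Proof of Theorem 4.3.** If $s=0$, Theorem 4.2 shows that the network is not generically locally identifiable. Assume $s\ge1$, and put $k=|\mathcal Y|$.

*Step 1: the known part is generic.* Let $T^0=(I-G^0)^{-1}$, $\mathcal I=\mathcal X\cup\mathcal C$ and $\mathcal J=\mathcal Y\cup\mathcal B$. Write
$$T^0_{\mathcal I,\mathcal J}=\begin{bmatrix}S&Q\\P&R\end{bmatrix},$$
with block rows $\mathcal X,\mathcal C$ and block columns $\mathcal Y,\mathcal B$. We claim that $G^0\mapsto(S,Q,P,R)$ has dense image.

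Perturb the known edges entering $\mathcal I$ by a matrix $H$ with rows indexed by $\mathcal I$. The derivative of $T^0_{\mathcal I,\mathcal J}$ in this direction is $T^0_{\mathcal I,\mathcal I}\,H\,T^0_{\cdot,\mathcal J}$. Row $o$ of $H\,T^0_{\cdot,\mathcal J}$ is an arbitrary combination of the rows $T^0_{x,\mathcal J}$ for which $x\to o$ is a known edge. These rows generically span $\mathbb C^{\mathcal J}$, by Definition 6(b) and Lemma 4.1 applied to the known edges.

The factor $T^0_{\mathcal I,\mathcal I}$ is generically invertible, since it is the identity at $G^0=0$. So the differential is generically onto, which proves the claim.

In particular $P$ is generic, so every set of $n_C$ heads is linked to $\mathcal C$. Condition (c) of Definition 5 is therefore automatic.

*Step 2: a rank condition.* Let $D$ be the $\mathcal Y\times\mathcal X$ block of $G^\Delta$. Eliminating the other signals gives
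$$\det(I-G)=\det(I-G^0)\det(I-DS),\qquad F(G)=R+P(I-DS)^{-1}DQ.$$
By a Schur complement, $D$ produces a given data matrix $F$ if and only if $I-DS$ is invertible and

$$\operatorname{rank}\begin{bmatrix}I-DS&-DQ\\P&R-F\end{bmatrix}=k. \tag{5}$$

*Step 3: the projective count.* Let $\mathcal P=\prod_{y\in\mathcal Y}\mathbb P^{\mu_y}$, which has dimension $N=n_Bn_C$. The factor indexed by $y$ has homogeneous coordinates $\xi_y$ and $\xi_\alpha$, where $\alpha^+=y$.

Let $A$ be a family of row vectors $a_y,a_\alpha,a_c\in\mathbb C^{k+n_B}$, indexed by $\mathcal Y$, $E^\Delta$ and $\mathcal C$. Let $\varphi_A(\xi)$ be the matrix with rows
$$\xi_ya_y-\sum_{\alpha^+=y}\xi_\alpha a_\alpha\quad(y\in\mathcal Y),\qquad\qquad a_c\quad(c\in\mathcal C).$$
It defines a morphism from the trivial bundle of rank $k+n_B$ to $\mathcal V=\bigoplus_y\mathcal O_y(1)\oplus\mathcal O^{n_C}$.

For each $\xi$, the linear map $A\mapsto\varphi_A(\xi)$ is onto. The $(k+n_C)\times(k+n_B)$ matrices of rank at most $k$ form an irreducible variety of codimension $n_Bn_C$, smooth where the rank equals $k$. Hence
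$$\Gamma=\{(\xi,A):\operatorname{rank}\varphi_A(\xi)\le k\}$$
is irreducible and has the same dimension as the space of all $A$. For generic $A$, the fiber $\Gamma_A$ is thus finite and avoids any prescribed proper closed subset of $\Gamma$.

In particular, at every point of $\Gamma_A$, all $\xi_y$ are nonzero and the leading $k\times k$ block of $\varphi_A(\xi)$ is invertible. These conditions define a nonempty smooth open subset of $\Gamma$. By generic smoothness, $\Gamma_A$ is reduced.

The Chern classes of $\mathcal V$ are the elementary symmetric polynomials $e_l$ in the hyperplane classes $h_y$. By the Thom–Porteous formula, $|\Gamma_A|$ is the coefficient of $\prod_yh_y^{\mu_y}$ in
$$\det\big[e_{n_C+j-i}(h)\big]_{1\le i,j\le n_B}.$$
By the dual Jacobi–Trudi identity [21, §6.1], this determinant is the Schur polynomial of the rectangle with $n_C$ rows and $n_B$ columns. The coefficient counts the semistandard tableaux of that shape with content $\mu$. Their transposes are the arrays satisfying Definition 5(a) and (b). By Step 1, $|\Gamma_A|=s$.

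*Step 4: return to the network.* Write the matrix with rows $a_y$ as $[A_1\ A_2]$, where $A_1$ is $k\times k$ and generically invertible. Multiply all vectors of $A$ on the right by
$$\begin{bmatrix}A_1^{-1}&-A_1^{-1}A_2\\0&I\end{bmatrix}.$$
This changes neither the rank of $\varphi_A(\xi)$ nor the invertibility of its leading block. The rows $a_y$ become $[I\ 0]$, and the other rows remain generic.

Since the tails are distinct, we may identify the rows $a_\alpha$ with $[S\ Q]$, and the rows $a_c$ with $[P\ \ R-F]$. Setting $\xi_y=1$ and $\xi_\alpha=D_\alpha$ then turns $\varphi_A(\xi)$ into the matrix in (5). So for all $(S,Q,P,R,F)$ in a nonempty Zariski-open set $\mathcal U$, exactly $s$ matrices $D$ produce $F$.

As $s\ge1$, the map $(S,Q,P,R,D)\mapsto(S,Q,P,R,F)$ has dense image. By Step 1, so does $G\mapsto(S,Q,P,R,F(G))$. Almost every $G$ is therefore mapped into $\mathcal U$, and then $|\mathcal S(G)|=s$. Since $\mathcal S(G)$ is finite, the network is generically locally identifiable. ∎

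**Proof of Corollary 4.3.** In a linked tableau, replace the entries by $1,\dots,N$ in increasing order, breaking ties from top to bottom. This is an injection into the standard Young tableaux of shape $\lambda$. These in turn inject into the standard tableaux of the $n_B\times n_C$ rectangle, by filling the remaining cells row by row with $N+1,\dots,n_Bn_C$.

By the hook length formula [21, §4.3], the number of the latter is the stated quantity. Theorem 4.2 gives the upper bound. Theorem 4.3 gives equality for a saturated network with $n_Bn_C$ unknown edges having distinct heads. ∎

### C. Proofs of Section V

**Proof of Proposition 5.1.** We use a theorem of Davies and McDiarmid [20]. Suppose a finite set can be partitioned into $k$ independent sets of each of two strongly base orderable matroids. Then it can be partitioned into $k$ sets that are independent in both. Gammoids, the matroids defined by vertex-disjoint paths, are strongly base orderable, and they include the partition matroids [19, §42.6].

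By Theorem 4.1(i), some $\sigma_B$ satisfies (B1) and (B2). Consider two matroids on $E^\Delta$.

- In the first, a set is independent if $\sigma_B$ is injective on it. Each fiber of $\sigma_B$ has $n_C$ elements, so $E^\Delta$ splits into $n_C$ independent sets.
- In the second, a set is independent if it is linked from $\mathcal B$. This is a gammoid, as one sees by adding, for each $\alpha$, a new sink fed only by $\alpha^-$. Theorem 4.1(i) for the reversed network splits $E^\Delta$ into $n_C$ independent sets.

Take a partition of $E^\Delta$ into $n_C$ common independent sets. Each has at most $n_B$ edges, hence exactly $n_B$, one from each fiber of $\sigma_B$. Labeling these sets by the elements of $\mathcal C$ defines a map $\sigma_C$ satisfying (C2), and $(\sigma_B,\sigma_C)$ is a bijection. The second statement follows by reversal. ∎
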